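\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\theoremstyle{definition}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{countex}[theo]{Counter-example}
\newtheorem{remark}[theo]{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\title{Short proofs of identifiability and asymptotic normality for a censored
first hitting-time model with compound Poisson processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Escobar-Bach, Popier and Sahin introduced a survival model in which two compound
Poisson processes with common jump times race to fixed thresholds. We give short,
self-contained proofs of their identifiability theorem and of the consistency and
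asymptotic normality of the likelihood estimator. One counting inequality replaces
their separate analyses of three classes of jump distributions, and the results
extend beyond these classes. We also correct a boundary case in which the original
identifiability statement is false.
\end{abstract}

\noindent
\textit{Some key words:} Dependent censoring, compound Poisson process, first
hitting-time model, identifiability, ratio limit theorem.

\section{Introduction}

First hitting-time models describe a duration as the time at which a latent process
reaches a threshold; see \cite{Lee06,Abb12}. When the process accumulates shocks
arriving at Poisson times, one obtains the cumulative damage model of \cite{Esa73}.
If a second process receives its shocks at the same times and censors the first,
the censoring is dependent. The observed data then fail to identify the latent
distributions unless some structure is imposed \cite{Tsi75}. Escobar-Bach, Popier
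and Sahin \cite{EPS} showed how the compound Poisson structure can serve this
purpose. Their main results are the identifiability of the Poisson intensity and of
the crossing probabilities (Theorem 4.8 there), and the asymptotic normality of the
maximum likelihood estimator, or MLE (Theorem 5.3).

Both results depend on the ratio $a_{k+1}/a_k$, where $a_k$ is the probability that
$k$ jumps stay below the threshold. In \cite{EPS} the jump laws are divided into
three classes. The limit of the ratio is found by rescaling convolution integrals
in one class and by enumerating paths in another, and the intensity is identified
by three different arguments. The likelihood theory then needs three auxiliary
lemmas on the $a_k$, separate estimates for the partial derivatives, and a
computation of the information identity, before the theorems of \cite{Whi82} are
applied. In a later paper \cite{EPS2} the same authors extend the ratio limit to
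further classes, defined by regularity conditions at the origin, and obtain rates
of convergence. Related ratios of convolutions were studied in \cite{Ney63}, also
under conditions at the origin.

In this paper we replace the analysis of the classes by one observation: if $k$
non-negative jumps sum to less than $x$, at most $x/\varepsilon$ of them exceed
$\varepsilon$. By symmetry the last jump is unlikely to be one of these, which gives
the ratio limit for every jump law. Identifiability then follows from one limit
computation, with an explicit formula for the intensity. The same inequality is
locally uniform in the parameters. It yields a single bound for all derivatives of
the density up to order two, with no study of supports.

Several ingredients are borrowed. The plan of finding the intensity from the hazard
at infinity, and then the coefficients from a Taylor expansion, is that of
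\cite{EPS}. So is the use of geometric decay and an index shift to bound
derivatives by polynomials. Splitting the last jump at a small level appears in
\cite[Eq.~(1)]{EPS2}. The symmetry argument is the familiar one behind
$\EE[X_1\mid X_1+\dots+X_k]=(X_1+\dots+X_k)/k$, although we have not seen it applied
to this ratio. The likelihood part uses classical arguments of Wald \cite{Wal49},
Cram\'er \cite{Cra46}, Ranga Rao \cite{Rao62} and Glaeser \cite{Gla63}, which we
write out. No result of \cite{EPS} or \cite{EPS2} is assumed.

Section \ref{sect:model} recalls the model, and Section \ref{sect:functions} gives
its density and the counting inequality. Identifiability is treated in Section
\ref{sect:ident}, including the correction to the original statement, and the MLE
in Section \ref{sect:mle}. The proofs are collected in Section \ref{sect:appendix}.

\section{Model and settings}\label{sect:model}

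Let $(N_t)_{t\ge0}$ be a Poisson process of intensity $\lambda>0$, and let
$(X_k)_{k\ge1}$ and $(Z_k)_{k\ge1}$ be i.i.d.\ sequences of non-negative random
variables. These three objects are independent, and throughout
\[
p=\PP[X_1=0]<1,\qquad q=\PP[Z_1=0]<1 .
\]
For fixed thresholds $x,z>0$, put
\[
T=\inf\Big\{t\ge0:\sum_{k=1}^{N_t}X_k\ge x\Big\},\qquad
C=\inf\Big\{t\ge0:\sum_{k=1}^{N_t}Z_k\ge z\Big\}.
\]
Both times are a.s.\ finite. One observes $Y=\min(T,C)$ and an indicator $\Delta$.
\begin{description}
\item[Model I:] $\Delta=0$ if $T>C$, and $\Delta=1$ if $T\le C$.
\item[Model II:] $\Delta=0$ if $T>C$, $\Delta=1$ if $T<C$, and $\Delta=2$ if $T=C$.
\end{description}

\paragraph{Notations}
The coefficients called $c_{k,X}$ and $c_{k,Z}$ in \cite{EPS} are written
\[
a_k=\PP[X_1+\dots+X_k<x],\qquad b_k=\PP[Z_1+\dots+Z_k<z],
\]
with $a_k=b_k=1$ for $k\le0$. They are non-increasing in $k$. We set
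\[
u_k=a_kb_k,\qquad N_{\max}=\inf\{k:u_k=0\}\in\{1,2,\dots,\infty\},\qquad
\pi_k(y)=e^{-y}\frac{y^k}{k!}.
\]

\section{Analysis of the model functions}\label{sect:functions}

In Model II, define for $k\ge0$ the weights
\begin{equation}\label{eq:w}
\begin{gathered}
w_k(0)=a_{k+1}(b_k-b_{k+1}),\qquad w_k(1)=(a_k-a_{k+1})b_{k+1},\\
w_k(2)=(a_k-a_{k+1})(b_k-b_{k+1}).
\end{gathered}
\end{equation}
In Model I the last two are merged into $w_k(1)=(a_k-a_{k+1})b_k$. In both models
$0\le w_k(\delta)\le u_k$. The following formulas are from \cite[Section 3]{EPS};
we give a direct proof.

\begin{lemma}[Law of the observation]\label{lem:density}
The survival function of $Y$ and the density of $(Y,\Delta)$ are
\[
S(t)=\sum_{k\ge0}u_k\,\pi_k(\lambda t),\qquad
f(t,\delta)=\lambda\sum_{k\ge0}w_k(\delta)\,\pi_k(\lambda t),\qquad t\ge0 .
\]
\end{lemma}

The next lemma is the only fact about the decay of the coefficients that we need.

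\begin{lemma}[Counting inequality]\label{lem:count}
For every jump law, every $k\ge1$ and every $\varepsilon>0$,
\begin{equation}\label{eq:count}
p\,a_{k-1}\;\le\;a_k\;\le\;\PP[X_1\le\varepsilon]\,a_{k-1}
+\frac{x}{k\varepsilon}\,a_k .
\end{equation}
In particular $a_{k+1}/a_k\to p$ if all the $a_k$ are positive. The same holds for
$(b_k)$, with $Z_1,z,q$ in place of $X_1,x,p$.
\end{lemma}

\section{Identifiability}\label{sect:ident}

We say that a quantity is \emph{identified} if it takes the same value for any two
admissible triples $(\lambda,\PP_{X_1},\PP_{Z_1})$ that give $(Y,\Delta)$ the same
law. No parametric form is needed in this section.

\begin{theo}[Identifiability]\label{theo:ident}
Consider Model I with any jump laws such that $pq=0$, or Model II with any jump
laws.
\begin{enumerate}
\item The limits $h_\delta=\lim_{t\to\infty}f(t,\delta)/S(t)$ exist. With the
convention $0/0=0$,
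\begin{equation}\label{eq:lambda}
\lambda=h_0+h_1\quad\text{in Model I},\qquad
\lambda=h_0+h_1+h_2+\frac{h_0h_1}{h_2}\quad\text{in Model II}.
\end{equation}
In particular $\lambda$ is identified.
\item The index $N_{\max}$ is identified, and so are $a_k$ and $b_k$ for all
integers $k\le N_{\max}$. The only possible exception is $b_{N_{\max}}$, in Model
I, when $N_{\max}<\infty$ and $a_{N_{\max}}=0$.
\end{enumerate}
\end{theo}

The term $h_0h_1/h_2$ is the limiting rate of the jumps at which neither process
crosses. These jumps are not observed. Their rate is the missing cell of a
$2\times2$ table with independent margins, as in the Lincoln--Petersen
capture--recapture formula.

\paragraph{The three cases of the original theorem}
In \cite{EPS}, a jump law is in the class $F_1$ if it is bounded away from zero. It
is in $F_2$ if it charges every neighbourhood of zero and has a density, some
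convolution power of which is non-decreasing up to the threshold. It is in $F_3$ if
it is discrete with an isolated atom at zero. The assumptions, each imposed for all
parameter values, are
\begin{itemize}
\item \textbf{(H1).} One of the two jump laws is in $F_1$.
\item \textbf{(H2.i).} One of the two jump laws is in $F_2$.
\item \textbf{(H2.ii).} Both jump laws are in $F_3$.
\end{itemize}
Property $I_n$, for $n\le\infty$, means that $a_k$ and $b_k$ are identified for all
integers $k\le n$.

\begin{coro}[Theorem 4.8 of \cite{EPS}, corrected]\label{coro}
In each case below, $\lambda$ is identified.
\begin{itemize}
\item In Model I under (H1), $I_{N_{\max}}$ holds, except possibly for the
coefficient $b_{N_{\max}}$ when $a_{N_{\max}}=0$.
\item In Model I under (H2.i), $I_\infty$ holds unless the other law is in $F_1$,
in which case the previous conclusion applies.
\item In Model II under (H2.ii), $I_\infty$ holds.
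\end{itemize}
\end{coro}

The statement in \cite{EPS} has neither of the two provisos. The second is
presumably implicit there, since the three cases are treated as distinct. One
example shows that both are necessary.

\begin{countex}
Take $x=z=1$ and $X_1=1/2$. For $\beta\in[1,2]$, let $Z_1$ have density
$\beta v^{\beta-1}/2$ on $(0,1]$ and $1/2$ on $(1,2]$. Then (H1) and (H2.i) both
hold, and $a_1=1$, $a_2=0$, $b_1=1/2$, $N_{\max}=2$. The events $\{T=C\}$ and
$\{T>C\}$ have positive probability. The only non-zero weights in Model I are
$w_0(0)=w_1(1)=1/2$, so the law of $(Y,\Delta)$ does not depend on $\beta$. But
$b_2=1/8$ for $\beta=1$ and $b_2=1/24$ for $\beta=2$. Hence $I_2$ fails.
\end{countex}

The condition $pq=0$ in Model I cannot be dropped either.

\begin{countex}
Take $x=z=1$, any $\lambda>2$, and jumps in $\{0,1\}$ with $1-p=1/\lambda$ and
$1-q=1/(\lambda-1)$. Then $a_k=p^k$ and $b_k=q^k$, and Model I has
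$f(t,0)=f(t,1)=e^{-2t}$ for every such $\lambda$.
\end{countex}

\section{Consistency and asymptotic normality of the MLE}\label{sect:mle}

\paragraph{Notations}
Let now $X_1\sim\PP_\alpha$ and $Z_1\sim\PP_\beta$, with
$\theta=(\lambda,\alpha,\beta)\in\Theta=\Lambda\times\Theta_1\times\Theta_2$. Write
$f_\theta$ for the density of Lemma \ref{lem:density}, in either model. We observe
i.i.d.\ pairs $(Y_i,\Delta_i)$ with true parameter $\theta^0$. Expectation under
$\theta^0$ is denoted by $\EE$, and $\PP_ng=n^{-1}\sum_{i\le n}g(Y_i,\Delta_i)$. An
MLE $\hat\theta_n$ is a maximizer of $\PP_n\log f_\theta$ over $\Theta$. As in
\cite[Section 5]{EPS}, we suppose throughout that
\begin{equation}\label{eq:ident}
f_\theta=f_{\theta'}\quad\Longrightarrow\quad\theta=\theta' .
\end{equation}
Theorem \ref{theo:ident} reduces this to a property of the coefficients. The
remaining assumptions of \cite{EPS} are the following.
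\begin{itemize}
\item \textbf{(H3).} The sets $\Lambda\subset(0,\infty)$ and
$\Theta_i\subset\mathbb{R}^{d_i}$ are compact, and $\theta^0$ is interior to
$\Theta$.
\item \textbf{(H4).} Each $\PP_\alpha$ has a density $f_1(\cdot,\alpha)$ with
respect to a fixed $\sigma$-finite measure $\nu_1$. On $[0,x]$, this density is
continuous in $\alpha$ and bounded by a $\nu_1$-integrable function free of
$\alpha$. The same holds for $\PP_\beta$ on $[0,z]$, with $f_2$ and $\nu_2$.
\item \textbf{(H5).} The supports of the jump laws do not depend on the parameters.
\item \textbf{(H6).} On $[0,x]$, $f_1$ is twice differentiable in $\alpha$ in the
interior of $\Theta_1$. Its first and second derivatives are bounded in absolute
value by $\nu_1$-integrable functions free of $\alpha$. The same holds for $f_2$ on
$[0,z]$.
\end{itemize}
We do not assume (H1), (H2.i) or (H2.ii). The first result contains Theorems 5.1
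and 5.2 of \cite{EPS}, and does not need (H5).

\begin{theo}[Existence and consistency]\label{theo:cons}
Under (H3) and (H4), in either model, a measurable MLE exists and
$\hat\theta_n\to\theta^0$ almost surely.
\end{theo}

For asymptotic normality we replace (H5) by
\begin{itemize}
\item \textbf{(H5$'$).} A value of $\Delta$ that has probability zero under
$\theta^0$ has probability zero under every $\theta$.
\end{itemize}

\begin{remark}
If the support is the set where the density is positive, (H5) makes the laws of
$(X_i,Z_i)_{i\le k+1}$ equivalent for all $\theta$. The vanishing of $w_k(\delta)$
then does not depend on $\theta$, and (H5$'$) follows. Under any meaning of
support, (H5$'$) is automatic when all values of $\Delta$ have positive
probability. This is the situation treated in \cite{EPS}: there $\PP[T=C]>0$ is
assumed, the proof of normality excludes the case $T\le C$ a.s., and under (H2.ii)
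all three outcomes are possible by \eqref{eq:h} below.
\end{remark}

With $\nabla$ denoting differentiation in $\theta$, let
$\ell_\theta=\nabla\log f_\theta$ and
\[
A_n(\theta)=\PP_n\nabla\ell_\theta,\quad
B_n(\theta)=\PP_n\ell_\theta\ell_\theta^\top,\quad
A(\theta)=\EE\,\nabla\ell_\theta,\quad
B(\theta)=\EE\,\ell_\theta\ell_\theta^\top .
\]
The next result contains Theorem 5.3 of \cite{EPS}.

\begin{theo}[Asymptotic normality]\label{theo:normal}
Assume (H3), (H4), (H5$'$) and (H6), and that $A(\theta^0)$ is non-singular. Then,
in either model,
\[
\sqrt n\,(\hat\theta_n-\theta^0)\xrightarrow{\ d\ }
\mathcal N\big(0,-A(\theta^0)^{-1}\big),
\]
and $A_n(\hat\theta_n)^{-1}B_n(\hat\theta_n)A_n(\hat\theta_n)^{-1}\to
-A(\theta^0)^{-1}$ almost surely.
\end{theo}

\section{Appendix - Mathematical proofs}\label{sect:appendix}

\paragraph{Proof of Lemma \ref{lem:density}.}
Given $N_t=k$, the event $\{Y>t\}$ has probability $u_k$, which gives $S$. By
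independence of the two jump sequences, $w_k(\delta)$ is the probability that the
first crossing occurs at jump $k+1$ with $\Delta=\delta$. This event is independent
of the time of that jump, whose density is $\lambda\pi_k(\lambda t)$. Summing over
$k$ gives $f$. \qed

\paragraph{Proof of Lemma \ref{lem:count}.}
Let $\Omega_k=\{X_1+\dots+X_k<x\}$. It contains $\Omega_{k-1}\cap\{X_k=0\}$, which
gives the lower bound. On $\Omega_k$, at most $x/\varepsilon$ of the $k$ jumps
exceed $\varepsilon$. By symmetry,
\[
\PP[\Omega_k,\,X_k>\varepsilon]
=\frac1k\sum_{i=1}^k\PP[\Omega_k,\,X_i>\varepsilon]\le\frac{x}{k\varepsilon}\,a_k .
\]
Also $\PP[\Omega_k,\,X_k\le\varepsilon]\le\PP[X_1\le\varepsilon]\,a_{k-1}$, since
$\Omega_k\subset\Omega_{k-1}$. Adding the two gives \eqref{eq:count}. If all $a_k$
are positive, it follows that
$p\le a_k/a_{k-1}\le\PP[X_1\le\varepsilon]+x/(k\varepsilon)$. Let $k\to\infty$ and
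then $\varepsilon\to0$. \qed

\paragraph{Proof of Theorem \ref{theo:ident}.}
\textbf{Step 1: the intensity.} For $0\le k<N_{\max}$ put $r_k=a_{k+1}/a_k$ and
$s_k=b_{k+1}/b_k$. If $N_{\max}<\infty$, let $(r,s)$ be the last value of
$(r_k,s_k)$, so that $rs=0$. Otherwise let $(r,s)$ be its limit, which is $(p,q)$
by Lemma \ref{lem:count}. By Lemma \ref{lem:density},
\[
\frac{f(t,\delta)}{S(t)}
=\lambda\sum_{0\le k<N_{\max}}\mu_t(k)\,\frac{w_k(\delta)}{u_k},
\qquad\text{where}\quad\mu_t(k)=\frac{u_k\pi_k(\lambda t)}{S(t)} .
\]
The $\mu_t(k)$ sum to one. For each fixed $k$ with $k+1<N_{\max}$,
\[
\mu_t(k)\le\frac{\mu_t(k)}{\mu_t(k+1)}=\frac{(k+1)u_k}{\lambda t\,u_{k+1}}
\longrightarrow0\qquad(t\to\infty).
\]
So the average of the bounded sequence $w_k(\delta)/u_k$ tends to its last value or
to its limit. In Model II, \eqref{eq:w} gives
\begin{equation}\label{eq:h}
h_0=\lambda r(1-s),\qquad h_1=\lambda(1-r)s,\qquad h_2=\lambda(1-r)(1-s).
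\end{equation}
These sum to $\lambda(1-rs)$, and $h_0h_1/h_2=\lambda rs$. The latter also holds
when $h_2=0$: as $p,q<1$, this forces $N_{\max}<\infty$, hence $rs=0$. In Model I
the last two limits are merged, so $h_0+h_1=\lambda(1-rs)$, and $rs=0$ when $pq=0$.
This proves \eqref{eq:lambda}.

\smallskip\noindent
\textbf{Step 2: the coefficients.} With $\lambda$ known, the Taylor coefficients of
$e^{\lambda t}S(t)$ and $e^{\lambda t}f(t,\delta)$ give all $u_k$ and
$w_k(\delta)$, hence $N_{\max}$. In both models the weights determine
$(a_k-a_{k+1})b_k=(1-r_k)u_k$. This gives $r_k$ for $k<N_{\max}$, and so
$a_k=r_0\cdots r_{k-1}$ for $k\le N_{\max}$. Then $b_k=u_k/a_k$ unless $a_k=0$,
which in this range requires $k=N_{\max}$. Model II is symmetric in the two
processes, so there $b_{N_{\max}}$ is identified as well. \qed

\paragraph{Proof of Corollary \ref{coro}.}
Each of (H1) and (H2.i) implies $pq=0$, so Theorem \ref{theo:ident} applies in all
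three cases. If neither law is in $F_1$, as under (H2.ii), then
$u_k\ge\PP[X_1<x/k]^k\,\PP[Z_1<z/k]^k>0$ for all $k\ge1$, and $N_{\max}=\infty$.
\qed

\paragraph{Notations for the likelihood proofs.}
Below, $K$ denotes a positive constant that may change from line to line and does
not depend on $k$, $t$ or $\theta$. Integrals in $(t,\delta)$ are taken with respect
to Lebesgue measure times counting measure.

\begin{lemma}\label{lem:local}
Under (H3) and (H4), $a_k$, $b_k$ and $f_\theta(t,\delta)$ are continuous in
$\theta$. There are a ball $U$ centred at $\theta^0$ in the interior of $\Theta$
and an integer $k_0\ge0$ such that, for all $\theta\in U$ and all $\delta$,
\begin{equation}\label{eq:local}
u_{k+1}\le Kw_k(\delta)\quad(k\ge k_0),\qquad
f_\theta(t,\delta)\le Ke^{-t/K}\quad(t\ge0).
\end{equation}
\end{lemma}

\begin{proof}
Continuity follows by dominated convergence from Lemma \ref{lem:density} and
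\begin{equation}\label{eq:int}
a_k(\alpha)=\int_{\{v_1+\dots+v_k<x\}}\prod_{i=1}^kf_1(v_i,\alpha)\,
\nu_1(dv_1)\cdots\nu_1(dv_k).
\end{equation}
Choose $0<\varepsilon<\min(x,z)$ such that $\PP_{\alpha}[X_1\le\varepsilon]$ and
$\PP_{\beta}[Z_1\le\varepsilon]$ are less than $1$ at $\theta^0$. By (H4) they stay
bounded away from $1$ on a ball $U$. Then \eqref{eq:count} gives $\rho\in(0,1)$ and
$k_0$ such that $a_{k+1}\le\rho a_k$ and $b_{k+1}\le\rho b_k$ for $k\ge k_0$ and
$\theta\in U$. For these $k$, each of $a_k$, $a_{k+1}$ and $a_k-a_{k+1}$ is at
least $(1-\rho)a_{k+1}$, and likewise for $b$. Hence
$w_k(\delta)\ge(1-\rho)^2u_{k+1}$. Finally $u_k\le\rho^{k-k_0}$ for all $k$, so
$f_\theta(t,\delta)\le\lambda S(t)\le\lambda\rho^{-k_0}e^{-(1-\rho)\lambda t}$.
\end{proof}

\paragraph{Proof of Theorem \ref{theo:cons}.}
A real function that is measurable in the data and continuous on a compact
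Euclidean parameter set has a measurable maximizer \cite[Lemma 2]{Jen69}. This
applies to $\prod_{i\le n}f_\theta(Y_i,\Delta_i)$.

For consistency we follow \cite{Wal49}. Since $f_\theta\le\max\Lambda$, all the
functions $g_\theta=\log(f_\theta/f_{\theta^0})$ are bounded above by
$\log(\max\Lambda/f_{\theta^0})$. This bound has finite expectation, by
\eqref{eq:local} and the inequality $y\log(1/y)\le\sqrt y$. For
$\theta\ne\theta^0$, the inequality $\log y\le2(\sqrt y-1)$ and \eqref{eq:ident}
give
\[
\EE g_\theta\le-\int\big(\sqrt{f_\theta}-\sqrt{f_{\theta^0}}\big)^2<0 .
\]
By continuity and monotone convergence, $\theta$ has a neighbourhood $W$ with
$\EE\sup_{\theta'\in W}g_{\theta'}<0$. For $\varepsilon>0$, finitely many such $W$
cover $\{\theta\in\Theta:|\theta-\theta^0|\ge\varepsilon\}$. By the strong law,
almost surely for large $n$ we have $\PP_ng_\theta<0$ on this whole set. As
$\PP_ng_{\hat\theta_n}\ge0$, it follows that $|\hat\theta_n-\theta^0|<\varepsilon$.
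\qed

\bigskip
From now on $t>0$, and $\delta$ ranges over the values that have positive
probability under $\theta^0$. Under (H5$'$), every $f_\theta$ still has integral
one on this set.

\begin{lemma}[Domination]\label{lem:dom}
Assume (H3), (H4) and (H6). On a ball $V$ centred at $\theta^0$, $f_\theta$ is
positive and twice differentiable in $\theta$. With
$R_\theta=\nabla^2f_\theta/f_\theta$, there is a function $G(t,\delta)$ with
$\EE G<\infty$ such that
\[
|\nabla f_\theta|+|\nabla^2f_\theta|\le Ke^{-t/K},\qquad
|\ell_\theta|^2+|R_\theta|\le G,\qquad\theta\in V .
\]
The functions $\ell_\theta$ and $R_\theta$, $\theta\in V$, are uniformly bounded
and equicontinuous in $t$ on compact subsets of $(0,\infty)$.
\end{lemma}

\begin{proof}
\textbf{Step 1: one bound for all derivatives.} Let $\theta\in U$, and let
$\partial^j$ be any partial derivative in $\theta$ of order $j\le2$. By (H4) and
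(H6) we may differentiate \eqref{eq:int} under the integral. This produces at most
$k^j$ terms, each with at most two differentiated factors. Bound these factors by
their integrable envelopes and delete their variables from the constraint. We get
$|\partial^ja_k|\le K(k+1)^ja_{k-2}$, and likewise for $b_k$. The product rule and
direct differentiation in $\lambda$ then give
\[
|\partial^jw_k(\delta)|\le K(k+1)^ju_{k-2},\qquad
\big|\partial^j[\lambda\pi_k(\lambda t)]\big|\le K(k+1)^j(1+t)^j\pi_k(\lambda t).
\]
So the series for $f_\theta$ can be differentiated term by term, and
\[
|\partial^jf_\theta|\le K(1+t)^2\sum_{k\ge0}(k+1)^2u_{k-2}\,\pi_k(\lambda t).
\]
For $k\ge k_0+3$ we have $u_{k-2}\le Kw_{k-3}(\delta)$ by \eqref{eq:local}, and
$(k+1)^2\pi_k(\lambda t)\le Kt^3\pi_{k-3}(\lambda t)$. These terms therefore sum to
at most $Kt^3f_\theta$. The others sum to at most $K(1+t)^{k_0+2}e^{-\lambda t}$.
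With $M=k_0+5$,
\begin{equation}\label{eq:master}
|\partial^jf_\theta|\le K(1+t)^M\big(f_\theta+e^{-\lambda t}\big),\qquad j\le2 .
\end{equation}
Together with \eqref{eq:local}, this gives the first bound of the lemma.

\smallskip\noindent
\textbf{Step 2: division by the density.} Fix $\delta$, and let $m$ be the first
index with $w_m(\delta)>0$ at $\theta^0$. Shrink $U$ so that $w_m(\delta)$ is
bounded away from zero on $U$. By Lemma \ref{lem:density},
\begin{equation}\label{eq:lower}
f_\theta(t,\delta)\ge t^me^{-\lambda t}/K\quad(\theta\in U),\qquad
f_{\theta^0}(t,\delta)\le Kt^m .
\end{equation}
For $t\ge1$, \eqref{eq:master} and \eqref{eq:lower} give
$|\partial^jf_\theta|\le Kt^Mf_\theta$. For $t\le1$, they give
$|\partial^jf_\theta|\le K$ and $|R_\theta|\le Kt^{-m}$. To bound the score for
$t\le1$ we use the argument of \cite{Gla63}. Let $V$ be the concentric ball with
half the radius of $U$. For $\theta\in V$ and a small constant $\eta>0$, the point
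$\theta'=\theta-\eta\nabla f_\theta(t,\delta)$ lies in $U$, and Taylor's formula
gives
\[
0\le f_{\theta'}\le f_\theta-(\eta-K\eta^2)|\nabla f_\theta|^2
\le f_\theta-\tfrac{\eta}{2}|\nabla f_\theta|^2 .
\]
Hence $|\ell_\theta|^2\le K/f_\theta\le Kt^{-m}$. We can thus take
$G=K(t^{-m}+t^{2M})$, which has finite expectation by \eqref{eq:local} and
\eqref{eq:lower}.

Finally, by the termwise bounds of Step 1, $e^{\lambda t}\partial^jf_\theta$ is a
power series in $t$ whose $k$th coefficient is at most $K^{k+1}/k!$ in absolute
value. So $\partial^jf_\theta$ is bounded and Lipschitz in $t$ on compact sets,
uniformly in $\theta\in V$. With \eqref{eq:lower}, this proves the last assertion.
\end{proof}

\paragraph{Proof of Theorem \ref{theo:normal}.}
We follow the classical expansion of \cite{Cra46}. Since (H6) does not make the
second derivatives continuous in $\theta$, we use their equicontinuity in $t$, as
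in \cite{Rao62}.

\smallskip\noindent
\textbf{Step 1: the limit matrices.} By Lemma \ref{lem:dom} we can differentiate
$\int f_\theta=1$ twice, so $\int\nabla f_\theta=0$ and $\int\nabla^2f_\theta=0$ on
$V$. Thus $\EE\ell_{\theta^0}=0$. Since
$\nabla\ell_\theta=R_\theta-\ell_\theta\ell_\theta^\top$, we also have
\[
A(\theta)+B(\theta)=\EE R_\theta=\int R_\theta\,(f_{\theta^0}-f_\theta).
\]
In particular $A(\theta^0)=-B(\theta^0)$. The integrand is bounded by
$Gf_{\theta^0}+Ke^{-t/K}$, and also by $G|f_{\theta^0}-f_\theta|$, which tends to
zero pointwise as $\theta\to\theta^0$. By dominated convergence $A+B$ is continuous
at $\theta^0$. So is $B$, because $\ell_\theta$ is continuous in $\theta$ and
$|\ell_\theta|^2\le G$.

\smallskip\noindent
\textbf{Step 2: the empirical matrices.} Given $\varepsilon>0$, choose a compact
interval $J\subset(0,\infty)$ with $\EE[G\mathbf 1_{\{Y\notin J\}}]<\varepsilon$. By
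Lemma \ref{lem:dom} and the Arzel\`a--Ascoli theorem, the restrictions to
$\{t\in J\}$ of the functions $R_\theta$ and $\ell_\theta\ell_\theta^\top$,
$\theta\in V$, have a finite $\varepsilon$-net in the uniform norm. Apply the
strong law to this net and to $G\mathbf 1_{\{Y\notin J\}}$, and let
$\varepsilon\to0$ along a sequence. We obtain $A_n\to A$ and $B_n\to B$ uniformly
on $V$, almost surely. With Step 1, almost surely,
\begin{equation}\label{eq:AB}
A_n(\theta_n)\to A(\theta^0)\quad\text{and}\quad B_n(\theta_n)\to-A(\theta^0)
\quad\text{for every sequence }\theta_n\to\theta^0 .
\end{equation}
By Theorem \ref{theo:cons} we may take $\theta_n=\hat\theta_n$, which proves the
second assertion of the theorem.

\smallskip\noindent
\textbf{Step 3: the expansion.} Almost surely, for large $n$, $\hat\theta_n$ is
interior to $V$ and $\PP_n\ell_{\hat\theta_n}=0$. The mean value theorem, applied
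to each coordinate, and \eqref{eq:AB} give
\[
0=\PP_n\ell_{\theta^0}+\big(A(\theta^0)+o(1)\big)(\hat\theta_n-\theta^0)
\qquad\text{a.s.}
\]
By Step 1 and the central limit theorem, $\sqrt n\,\PP_n\ell_{\theta^0}$ converges
in law to $\mathcal N(0,-A(\theta^0))$. As $A(\theta^0)$ is invertible, Slutsky's
lemma gives the first assertion. \qed

\end{document}
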